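# Tight Deterministic and Faster Randomized Rates for Nonconvex Minimax Problems over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient complexity of smooth nonconvex-concave minimax optimization is now known to be of order $\epsilon^{-3}$. The same rate has been the benchmark for a central special case, minimizing the worst mixture of many smooth nonconvex losses. We show that this case is polynomially easier, and that its complexity depends on whether the algorithm is randomized. For deterministic algorithms we prove matching bounds $\tilde\Theta(\epsilon^{-8/3})$. We then give a randomized algorithm that needs only $\tilde O(\epsilon^{-22/9})$ calls to the same exact gradient oracle. For bilinear coupling it needs $\tilde O(\epsilon^{-2})$ calls, which is optimal up to logarithms, while deterministic algorithms still need $\Omega(\epsilon^{-8/3})$. These upper bounds are independent of the primal dimension and polylogarithmic in the number of losses.

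## 1 Introduction

This paper studies the minimax problem
$$
\min_{x\in\mathbb R^d}\ \max_{y\in\mathcal Y}\ f(x,y):=\sum_{i=1}^m y_if_i(x)-\psi(y). \tag{1}
$$
The losses $f_i$ are smooth and possibly nonconvex. The set $\mathcal Y$ is a known convex subset of the probability simplex, and $\psi$ is a known convex function. Problem (1) includes the finite maximum $\max_i f_i$, distributionally robust learning over groups or samples, conditional value at risk, and exact penalties for inequality constraints. One gradient of the coupling costs one forward and one backward pass.

For general nonconvex-concave (NC-C) objectives, Mahdavinia, Deng, Li and Mahdavi [1] proved that extra-gradient (EG) and optimistic gradient descent ascent (OGDA) find an $\epsilon$-stationary point with $O(\epsilon^{-6})$ gradients, as gradient descent ascent (GDA) does [2]. They asked for NC-C lower bounds that are not tied to a stepsize choice. Accelerated methods need only $\tilde O(\epsilon^{-3})$ gradients [3, 4, 5], and this exponent was recently proved optimal over the whole NC-C class [6, 7, 8].

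These results do not determine the complexity of (1), which motivates much of the theory. We determine it for deterministic algorithms, and we show that randomized algorithms do strictly better.

| Result | General losses | Bilinear coupling |
|---|---|---|
| GDA [2], OGDA/EG [1] | $O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ |
| Accelerated proximal methods [3, 4, 5] | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| Prox-linear with full Jacobians [4] | $O(m\epsilon^{-2})$ | $O(m+\epsilon^{-2})$ |
| **Deterministic (Theorem 4.2)** | $\tilde O(\epsilon^{-8/3})$ | $\tilde O(\epsilon^{-8/3})$ |
| **Deterministic lower bound (Theorem 5.1)** | $\Omega(\epsilon^{-8/3})$ | $\Omega(\epsilon^{-8/3})$ |
| **Randomized (Theorem 4.3)** | $\tilde O(\epsilon^{-22/9})$ | $\tilde O(\epsilon^{-2})$ |
| Randomized lower bound [9] | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |

*Table 1. Gradient complexity of (1). Bilinear coupling means $f_i(x)=g(x)+\langle a_i,x\rangle+b_i$, where $g$, $a_i$ and $b_i$ are unknown. The deterministic lower bound uses $m=\mathrm{poly}(1/\epsilon)$.*

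**Contributions.**

- We prove that the deterministic complexity of (1) is $\tilde\Theta(\ell\Delta_\Phi G^{2/3}\epsilon^{-8/3})$ when $m$ is large. The lower bound covers every deterministic method, including GDA, OGDA and EG with arbitrary deterministic stepsize rules.
- We give a randomized algorithm with complexity $\tilde O(\epsilon^{-22/9})$. To our knowledge, this is the first polynomial separation between deterministic and randomized algorithms for a smooth minimax class with exact full gradients in unrestricted dimension.
- For bilinear coupling we determine both exponents: $8/3$ without randomization and $2$ with it. The latter is also the exponent of smooth minimization without an adversary.

## 2 Related Work

**Nonconvex-concave problems.** Thekumparampil et al. [3] obtained $\tilde O(\epsilon^{-3})$ for NC-C problems and finite maxima. Drusvyatskiy and Paquette [4] obtained this rate for convex composite problems, and Zhao [5] for non-Euclidean dual geometry. Our outer loop is the prox-linear method analyzed in [4]. Wu, Gu and Yang [6] and Pan, Zheng and Li [7] proved $\Omega(\epsilon^{-3})$ lower bounds, and an extension to randomized algorithms is reported in [8, Section 3.5]. Those bounds take the worst case over all bounded dual domains and all smooth concave dependence on $y$.

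**Matrix games.** The closest work concerns linear games between a Euclidean ball and a simplex. Karmarkar, O'Carroll and Sidford [10] solve them deterministically with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir [11] proved the corresponding deterministic lower bound. The exponent $2/3$ in Theorem 4.2 is theirs, and for the plain maximum that theorem is what one would expect from placing [10] inside a prox-linear loop.

From [10] we take the principle that each product either advances the optimization or improves a matrix model in a weighted Frobenius norm. From [11] we take the use of dense hidden dual directions. The main new point here is that randomization lets many successive games share their cost, and that deterministic algorithms cannot do this.

**Algorithmic tools.** We use level methods [12], iterative Hessian sketching [13], Broyden updates [14], and randomly shifted rounding in the manner of Saks and Zhou [15]. Reusing derivative information over several steps follows the idea of lazy Hessians [16]. Our recentering rule is related to insuring the running maximum of a capital process [17].

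**Randomization.** Separations are known for finite sums with component oracles [18], for nonsmooth nonconvex minimization [19], and in dimension one [20]. In our setting the coupling is smooth and each call returns its entire gradient.

## 3 Problem setup and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_m$ for the probability simplex. The set $\mathcal Y\subseteq\mathcal P_m$ is nonempty, compact and convex, and $\psi$ is convex and continuous on it. After deleting coordinates that vanish on all of $\mathcal Y$, we may assume that $\mathcal Y$ contains a strictly positive vector. Let $F=(f_1,\dots,f_m)$, and let $A(x)$ be the $m\times d$ matrix with rows $\nabla f_i(x)$.

**Definition 3.1 (Oracle).** A call at $(x,y)\in\mathbb R^d\times\mathcal P_m$ returns $A(x)^\top y$ and $F(x)$, the two partial gradients of $\langle y,F(x)\rangle$. Complexity is the number of calls.

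**Definition 3.2 (Stationarity).** Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$, with Moreau envelope $\Phi_{1/2\ell}(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\}$. As in [1, 2], a point $x$ is $\epsilon$-stationary if $\|\nabla\Phi_{1/2\ell}(x)\|\le\epsilon$.

If every $\nabla f_i$ is $\ell$-Lipschitz, then $\Phi+\frac\ell2\|\cdot\|^2$ is convex. The minimizer $\hat x$ in Definition 3.2 is then unique and satisfies [21]
$$
\nabla\Phi_{1/2\ell}(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x). \tag{2}
$$

Each step of our method linearizes $F$ at the current point. It then either decreases $\Phi$ by $\Omega(\epsilon^2/\ell)$ or certifies stationarity. The cost of the step depends on what is already known about the Jacobian, which we measure as follows.

**Definition 3.3 (Sketch).** A pair $S\in\mathbb R^{d\times k}$, $M^0\in\mathbb R^{m\times k}$ is a $(\gamma,R)$-sketch of $A$ if every row of $AS-M^0$ has norm at most $R$, and
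$$
\big|\,\|S^\top A^\top v\|-\|A^\top v\|\,\big|\le\gamma\|v\|_1\qquad\text{whenever }\textstyle\sum_i v_i=0 .
$$

## 4 Main Results

**Assumption 4.1.** For all $i,j$, the gradient $\nabla f_i$ is $\ell$-Lipschitz, and $\nabla f_i-\nabla f_j$ is $\ell_c$-Lipschitz and bounded in norm by $G$. Moreover, $\Phi(0)-\inf\Phi\le\Delta_\Phi$.

The value $\ell_c=2\ell$ is always valid, so we take $\ell_c\le2\ell$. Bilinear coupling is the case $\ell_c=0$. The bound $G$ holds in particular for $(G/2)$-Lipschitz losses. Put
$$
T=\frac{\ell\Delta_\Phi}{\epsilon^2},\qquad \Gamma=\frac G\epsilon,\qquad X=\frac{2mT\Gamma}{q},\qquad L=\log X .
$$
Here $q\in(0,1]$ is the allowed failure probability, and we set $q=1$ in the formulas for deterministic algorithms. We assume $T,\Gamma\ge1$. All constants hidden in $O(\cdot)$ are universal.

### 4.1 Deterministic algorithms

**Theorem 4.2.** Under Assumption 4.1, a deterministic algorithm returns an $\epsilon$-stationary point with gradient complexity
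$$
O\Big(\min\big\{T\,\Gamma^{2/3},\ m+T\,m^{2/5}\big\}\,L^{5/3}\Big).
$$

The first term is $\tilde O(\ell\Delta_\Phi G^{2/3}\epsilon^{-8/3})$. Theorem 5.1 shows that it is tight for large $m$.

### 4.2 Randomized algorithms

**Theorem 4.3.** Under Assumption 4.1, a randomized algorithm returns an $\epsilon$-stationary point with probability at least $1-q$, with gradient complexity
$$
O\Big(\Big[T+(T\Gamma)^{2/3}+T\,\Gamma^{4/9}(\ell_c/\ell)^{2/9}\Big]L^{5/3}\Big).
$$

The first two terms scale as $\epsilon^{-2}$ and the third as $\epsilon^{-22/9}$. The third vanishes for bilinear coupling. Both theorems are proved in Appendix A.

### 4.3 Discussion

**Where the speedup comes from.** Given a $(\gamma,R)$-sketch, one step costs $\tilde O(1+\gamma+R^{2/3})$ calls. Evaluating $F$ along $k$ Gaussian directions sketches all $m$ gradients at once, with $\gamma\approx\Gamma/\sqrt k$. After $B$ steps, smoothness gives $R\approx B$. Refreshing the sketch every $B$ steps therefore costs about
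$$
k/B+\Gamma/\sqrt k+B^{2/3}
$$
per step. The choice $B=\Gamma^{2/3}$, $k=\Gamma^{10/9}$ makes this $\Gamma^{4/9}$. Against a deterministic algorithm, an adversary can make all such probes orthogonal to the directions that matter.

**Key technical challenges.** First, the error of an old sketch is measured with weights that must dominate every dual iterate. Their total mass could be large. We recenter the dual variable so that its coordinatewise running maximum has mass $O(\log m)$.

Second, later Jacobians could depend on the random directions, which would invalidate the sketch. We use the sketch only as a preconditioner and then round the solution. With high probability, the whole outer trajectory equals one that does not depend on these directions.

**Scope.** The results concern oracle calls. Between calls, the algorithm stores an $m\times k$ matrix and solves explicit convex programs. We make no claim about running time.

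## 5 Lower Bound for All Deterministic Algorithms

**Theorem 5.1.** There are universal constants $c,C>0$ with the following property. Let $T,\Gamma\ge C$, $m\ge T^2\Gamma^{2/3}$ and $d\ge T\Gamma^{2/3}$. For every deterministic algorithm making at most $c\,T\Gamma^{2/3}$ calls, there is an instance satisfying Assumption 4.1 with $\mathcal Y=\mathcal P_m$, $\psi=0$ and $\ell_c=0$ on which neither its output nor any of its query points is $\epsilon$-stationary.

The instance has $\Theta(T)$ stages, each a chain of $\Theta(\Gamma^{2/3})$ linear constraints. A smooth nonconvex term opens the stages one at a time. The proof is in Appendix B.

**Corollary 5.2.** Fix $\ell,G,\Delta_\Phi$ and $q=1/3$. Let $\epsilon\to0$, with $d$ unrestricted and $T^2\Gamma^{2/3}\le m\le\epsilon^{-O(1)}$. The deterministic complexity of (1) is $\tilde\Theta(\epsilon^{-8/3})$, and its randomized complexity is $\tilde O(\epsilon^{-22/9})$. For bilinear coupling the two complexities are $\tilde\Theta(\epsilon^{-8/3})$ and $\tilde\Theta(\epsilon^{-2})$.

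*Proof.* Only the last lower bound remains to be shown. Take all $f_i$ equal to one $\ell$-smooth function $g$. By (2), an $\epsilon$-stationary point satisfies $\|\nabla g\|\le3\epsilon/2$. In sufficiently high dimension, a randomized algorithm needs $\Omega(\ell\Delta_\Phi\epsilon^{-2})$ value and gradient queries to find such a point with probability above $1/2$ [9]. ∎

## 6 Conclusion

The worst mixture of many smooth losses can be optimized faster than the general NC-C rate $\epsilon^{-3}$. Its deterministic exponent is $8/3$, and randomization lowers the exponent even though gradients are exact. For bilinear coupling the randomized exponent is $2$. For general losses we show only that it lies in $[2,22/9]$, and its exact value remains open.

# Appendix

## A Proof of the Upper Bounds

**Proof sketch.** A level method reduces one step to $O(N)$ local saddle problems (Lemmas A.3 and A.4). We solve each by an iteration preconditioned with a model $M$ of $AS$. Within $O(L)$ calls, that iteration either converges or corrects $M$ (Lemma A.6). There are only $O(N)$ corrections (Lemma A.5).

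### A.1 The algorithm

Replacing $f(x,y)$ by $(\ell/\epsilon^2)f(\epsilon x/\ell,y)$, we may assume $\ell=\epsilon=1$, $G=\Gamma$ and $\Delta_\Phi=T$. Write $\varsigma\le 2$ for the resulting value of $\ell_c$.

Fix the current point $x$. Put $A=A(x)$, $b=F(x)-\Phi(x)\mathbf 1$, and
$$
P(u,y)=\langle y,Au+b\rangle-\psi(y)+\tfrac12\|u\|^2,\qquad \bar P(u)=\max_{y\in\mathcal Y}P(u,y).
$$
Then $\bar P$ is $1$-strongly convex and $\bar P(0)=0$. Smoothness gives
$$
\bar P(u)-\|u\|^2\le\Phi(x+u)-\Phi(x)\le\bar P(u). \tag{3}
$$

**Parameters.** Suppose we have a $(\gamma,R)$-sketch $(S,M^0)$ of $A$, where $\gamma$ and $R$ are bounded by a fixed power of $X$. Set $\delta=1/50$, $\Lambda=1+\log m$, and
$$
N=C_0\big(1+\gamma\sqrt\Lambda+(R\Lambda)^{2/3}\big),\quad \rho=\frac\Lambda N,\quad \alpha=\frac\delta\rho,\quad \beta=2\delta N,\quad \lambda=\alpha(1+\beta),\quad \tau=\frac{\sqrt\lambda}{20}.
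$$
Since $\tau^2\ge\delta^2N^2/(200\Lambda)$, a large universal $C_0$ ensures
$$
\gamma\le\tau,\qquad 16R^2\rho\le\tau^2. \tag{4}
$$
The quantities $N,\beta,\alpha^{\pm1},\lambda^{\pm1}$ are bounded by fixed powers of $X$. We use tolerances $\eta=X^{-C_1}$, $\nu=X^{-C_2}$, $\xi=X^{-C_3}$ and an iteration count $H=\lceil C_4L\rceil$. Each universal constant $C_i$ is taken sufficiently large in terms of the preceding ones.

**Products.** One call gives $A^\top y$ for $y\in\mathcal P_m$. One call also gives
$$
[Au]:=\frac{F(x+hu)-F(x)}h,\qquad h=\frac{\xi}{1+\|u\|^2},
$$
and $\|[Au]-Au\|_\infty\le\xi$.

**Local problems.** Let $D(y,c)=\sum_iy_i\log(y_i/c_i)$ and $D_s(y,y')=D(y,y')+D(y',y)$. For a center $\hat u\in\mathbb R^d$ and a positive center $c\in\mathcal P_m$, define
$$
Y=\{y\in\mathcal Y:D(y,c)\le\rho\},\qquad \chi(y)=\psi(y)-\langle y,b\rangle+\alpha D(y,c),\qquad u(y)=\frac{\beta\hat u-A^\top y}{1+\beta},
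$$
with $\chi=+\infty$ outside $Y$. The local problem is
$$
\max_{y\in Y}\min_u\ P(u,y)+\tfrac\beta2\|u-\hat u\|^2-\alpha D(y,c).
$$
The inner minimizer is $u(y)$. The unique maximizer $y^*$ satisfies $Au(y^*)\in\partial\chi(y^*)$.

**Rounding.** For a shift $\sigma\in[0,\eta)^m$, let $\operatorname{Round}(y)$ be the Euclidean projection of $\eta\lfloor(y+\sigma)/\eta\rfloor$ onto $\mathcal P_m$. Then $\|\operatorname{Round}(y)-y\|_1\le m\eta$ for $y\in\mathcal P_m$. The deterministic algorithm uses $\sigma=0$. The randomized algorithm draws a fresh uniform $\sigma$ for each local problem.

Below, maxima and positive parts of vectors are coordinatewise, and ties are broken by fixed rules.

**Algorithm 1 (one step).** Initialize $\mathcal U=\{u:\|u\|\le1\}$, $\mathcal V=\mathcal Y$, $c=\omega=\mathbf 1/m$, $M=M^0$ and $\tilde w=0$. Repeat the following.

1. If $\mathcal U$ or $\mathcal V$ is empty, stop.
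2. Let $z$ minimize $D(\cdot,c)$ over the closure of $\mathcal V$. If $D(z,c)\ge\rho$, *recenter* as follows and return to line 1:
$$\omega'=\max(\omega,z),\qquad \tilde c=z-\tfrac12(\omega'-\omega),\qquad (c,\omega)\leftarrow(\tilde c/\|\tilde c\|_1,\ \omega').$$
3. Let $\hat u$ be the point of least norm in $\mathcal U$, and obtain $\tilde y$ from Algorithm 2. Set $u=u(\tilde y)$ and $y=\arg\min\{\chi-\langle[Au],\cdot\rangle\}$.
4. With $Q(y')=\langle y',[Au]+b\rangle-\psi(y')+\frac12\|u\|^2$, update
$$\mathcal U\leftarrow\{u'\in\mathcal U:P(u',y)\le-6\delta\},\qquad \mathcal V\leftarrow\{y'\in\mathcal V:Q(y')>-2\delta\}.$$

**Algorithm 2 (local problem).** Set $y_0=z$. A *pass* performs the following for $t=0,\dots,H$.

1. Compute
$$y_{t+1}=\arg\min_y\Big\{\chi(y)-\langle[Au(y_t)],y\rangle+\frac{\|M^\top(y-y_t)\|^2}{2(1+\beta)}\Big\}.$$
2. Put $v=y_{t+1}-y_t$ and $\zeta=S^\top A^\top v-M^\top v$.
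3. If $\|\zeta\|^2>\tau^2D_s(y_{t+1},y_t)$, *correct* the model as follows and start a new pass. Add $(y_t-2c)_++(y_{t+1}-2c)_+$ to $\tilde w$, and put $w=4\omega+\tilde w$. Replace each row $M_i$ by the projection of
$$M_i+\frac{v_i/w_i}{\sum_jv_j^2/w_j}\,\zeta$$
onto the ball of radius $R$ around $M_i^0$.

When a pass ends without a correction, return $\tilde y=\operatorname{Round}(y_{H+1})$. The variables $M$ and $\tilde w$ persist throughout Algorithm 1.

### A.2 Useful lemmas

**Lemma A.1.** Let $c,y,y'\in\mathcal P_m$ be positive.

(a) Both $\|y-y'\|_1^2$ and $\sum_i(y_i-y_i')^2/\max(y_i,y_i')$ are at most $D_s(y,y')$.

(b) $\|(y-2c)_+\|_1\le D(y,c)$.

(c) Let $\mathcal K\subseteq\mathcal P_m$ be a compact convex set containing a positive vector, and let $h$ be convex and continuous on $\mathcal K$. The minimizer $z$ of $h+\alpha D(\cdot,c)$ on $\mathcal K$ is positive, and every $z'\in\mathcal K$ satisfies
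$$h(z')+\alpha D(z',c)\ge h(z)+\alpha D(z,c)+\alpha D(z',z).$$

*Proof.* Part (a) follows from Pinsker's inequality and from $(s-t)\log(s/t)\ge(s-t)^2/\max(s,t)$. Part (b) follows from $s\log s-s+1\ge(s-2)_+$.

For (c), suppose $z$ had a zero coordinate. Moving toward a positive point of $\mathcal K$ would give the entropy slope $-\infty$, while the slope of $h$ is bounded above. So $z$ is positive. The inequality is then the first-order optimality condition at $z$, combined with the identity $D(z',c)=D(z,c)+\langle\log(z/c),z'-z\rangle+D(z',z)$. ∎

The set $\mathcal V$ is convex and relatively open in $\mathcal Y$, so it contains a positive vector whenever it is nonempty. Hence $z$ and $c$ stay positive, and $z\in Y$ whenever line 3 of Algorithm 1 is reached. Applying (c) twice gives
$$
\langle g-g',y-y'\rangle\ge\alpha D_s(y,y')\qquad\text{for }g\in\partial\chi(y),\ g'\in\partial\chi(y'). \tag{5}
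$$

**Lemma A.2 (Matrix deviation inequality [22]).** Let $S\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/k)$ entries. Let $\mathcal T\subset\mathbb R^d$ be bounded and let $s\ge0$. With probability at least $1-2e^{-s^2}$,
$$
\sup_{a\in\mathcal T}\big|\,\|S^\top a\|-\|a\|\,\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{a\in\mathcal T}\langle g,a\rangle+s\sup_{a\in\mathcal T}\|a\|\Big),
$$
where $g\sim\mathcal N(0,I_d)$ and $C$ is universal.

### A.3 Key lemmas

**Lemma A.3 (Recentering).** Algorithm 1 recenters at most $3N/2$ times, and $\|\omega\|_1\le3\Lambda$ throughout.

*Proof.* Consider the first $n$ recenterings. Take $y^\circ$ in the set $\mathcal V$ at the last of them. It also belongs to all earlier versions of $\mathcal V$. At each recentering, Lemma A.1(c) gives $D(y^\circ,z)\le D(y^\circ,c)-\rho$.

If $z_i\le\omega_i$, then $\tilde c_i=z_i$. Otherwise $\tilde c_i=(z_i+\omega_i)/2\ge\sqrt{z_i\omega_i}$. In both cases $\log(z_i/\tilde c_i)\le\frac12\log(\omega_i'/\omega_i)$. Also $\log\|\tilde c\|_1\le-\frac12\|\omega'-\omega\|_1$. The new center $c'$ therefore satisfies
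$$
D(y^\circ,c')\le D(y^\circ,c)-\rho+\tfrac12\sum_iy_i^\circ\log\frac{\omega_i'}{\omega_i}-\tfrac12\|\omega'-\omega\|_1 .
$$
Sum these inequalities. Each $\omega_i$ is nondecreasing and lies in $[1/m,1]$, and initially $D(y^\circ,c)\le\log m$. We obtain
$$
n\rho+\tfrac12(\|\omega\|_1-1)\le\tfrac32\log m,
$$
which proves both claims. ∎

**Lemma A.4 (Level method).** Suppose every $\tilde y$ satisfies $\|\tilde y-y^*\|_1\le(m+1)\eta$. Then Algorithm 1 stops after at most $4N$ local problems. If $\mathcal U=\emptyset$, then $x$ is $1$-stationary. If $\mathcal V=\emptyset$, we can find, without further calls, a vector $\bar u$ with $\|\bar u\|\le1$ and $\Phi(x+\bar u)\le\Phi(x)-\delta$.

*Proof.* *Progress.* For zero-sum $v$ we have $\|A^\top v\|\le\Gamma\|v\|_1$. Applying (5) to $y$ and $y^*$ gives
$$
\alpha\|y-y^*\|_1\le\Gamma^2\|\tilde y-y^*\|_1+\xi .
$$
Our choice of tolerances thus ensures $\xi\le\delta$ and
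$$
\tfrac{1+\beta}2\|u-u(y)\|^2\le\Gamma^2\|\tilde y-y\|_1^2\le\delta .
$$
So $u$ minimizes $P(\cdot,y)+\frac\beta2\|\cdot-\hat u\|^2$ up to an error $\delta$. It follows that
$$
P(u',y)\ge P(u,y)-2\delta\ge Q(y)-3\delta\qquad\text{whenever }\|u'-\hat u\|^2\le1/N. \tag{6}
$$
Since $y$ maximizes $Q-\alpha D(\cdot,c)$ on $Y$, we also have
$$
Q(y')\le Q(y)+\delta\qquad\text{for all }y'\in Y. \tag{7}
$$

If $Q(y)\le-3\delta$, then by (7) the new $\mathcal V$ is disjoint from $Y$. The algorithm next stops or recenters.

If $Q(y)>-3\delta$, then by (6) every $u'$ in the new $\mathcal U$ has $\|u'-\hat u\|^2>1/N$. Since $\hat u$ has least norm in the old convex set $\mathcal U$, this gives $\|u'\|^2\ge\|\hat u\|^2+1/N$. This case occurs at most $N$ times without emptying $\mathcal U$. By Lemma A.3, there are at most $N+3N/2+1\le4N$ local problems.

*Empty $\mathcal U$.* In this case $\bar P>-6\delta>-1/8$ on the unit ball. The function $h(u)=\Phi(x+u)-\Phi(x)+\|u\|^2$ is $1$-strongly convex, with $h(0)=0$ and $h\ge\bar P$ by (3). Its minimizer $u^*$ satisfies $h(u^*)\le-\|u^*\|^2/2$. If $\|u^*\|>1$, convexity would give $h(u^*/\|u^*\|)\le-1/2$, a contradiction. Hence $u^*$ lies in the unit ball, and so $\|u^*\|\le1/2$. By (2), $\|\nabla\Phi_{1/2}(x)\|\le1$.

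*Empty $\mathcal V$.* Let $(u_s,Q_s)$ be the pairs generated so far. Then $\max_{y\in\mathcal Y}\min_sQ_s(y)\le-2\delta$. By the minimax theorem, some convex combination of the known functions $Q_s$ is at most $-2\delta$ on $\mathcal Y$. The same combination $\bar u$ of the $u_s$ satisfies $\bar P(\bar u)\le-\delta$.

If $\|\bar u\|>1$, replace $\bar u$ by $a\bar u$ with $a=1/\|\bar u\|$. Strong convexity gives $\bar P(a\bar u)\le-a\delta-(1-a)/2\le-\delta$. Now apply (3). ∎

**Lemma A.5 (Corrections).** One run of Algorithm 1 makes at most $6N$ corrections.

*Proof.* Let $E=AS-M$, so that $\zeta=E^\top v$. The rows of $E$ always have norm at most $2R$. The weights $w=4\omega+\tilde w$ never decrease.

We have $c\le2\omega$, because $\tilde c\le\omega'$ and $\|\tilde c\|_1\ge1/2$ at each recentering. At a correction, therefore, $w\ge\max(y_t,y_{t+1})$. By Lemma A.1(a),
$$
\kappa:=\sum_jv_j^2/w_j\le D_s(y_{t+1},y_t).
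$$

Consider the potential $\sum_iw_i\|E_i\|^2$. Expanding the square shows that the rank-one change of $M$ decreases it by $\|\zeta\|^2/\kappa>\tau^2$. The projections do not increase it, since each ball contains the corresponding row of $AS$. Its initial value plus all increases caused by changes of $w$ is at most $4R^2\|w\|_1$, where $w$ is the latest weight vector.

After $n$ corrections, Lemmas A.1(b) and A.3 give $\|w\|_1\le12\Lambda+2\rho n$. With (4),
$$
n\tau^2\le4R^2(12\Lambda+2\rho n)\le48R^2\Lambda+n\tau^2/2 .
$$
Thus $n\le96R^2\Lambda/\tau^2\le6\Lambda/\rho=6N$. ∎

**Lemma A.6 (Contraction).** A pass without a correction ends with $\|y_{H+1}-y^*\|_1\le\nu$.

*Proof.* Write $v_t=y_{t+1}-y_t$, $W=MM^\top-AA^\top$, and
$$
n_t^2=\|M^\top v_t\|^2+\lambda D_s(y_{t+1},y_t).
$$
By Lemma A.1(a), $\|v_t\|_1\le n_t/\sqrt\lambda$. Optimality of $y_{t+1}$ gives
$$
[Au(y_t)]-\frac{MM^\top v_t}{1+\beta}\in\partial\chi(y_{t+1}).
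$$
We also have $(1+\beta)A\big(u(y)-u(y')\big)=-AA^\top(y-y')$. Applying (5) to $y_{t+1}$ and $y_t$ therefore yields, for $t\ge1$,
$$
n_t^2\le v_t^\top Wv_{t-1}+2(1+\beta)\xi\|v_t\|_1. \tag{8}
$$

We claim that $|v_t^\top Wv_{t-1}|\le n_tn_{t-1}/2$. This is trivial if either vector vanishes. Otherwise let $p=v_t/n_t\pm v_{t-1}/n_{t-1}$. Then
$$
\|M^\top p\|\le2,\qquad \|p\|_1\le2/\sqrt\lambda,\qquad \|(AS-M)^\top p\|\le2\tau/\sqrt\lambda,
$$
where the last bound holds because neither step caused a correction. Definition 3.3 and (4) give
$$
\big|\,\|M^\top p\|-\|A^\top p\|\,\big|\le2(\tau+\gamma)/\sqrt\lambda\le\tfrac15 .
$$
Hence $|p^\top Wp|\le\frac15(4+\frac15)<1$ for both signs, and polarization proves the claim. Now (8) gives
$$
n_t\le\tfrac12n_{t-1}+2(1+\beta)\xi/\sqrt\lambda .
$$

Put $Z=\Gamma+\gamma+2R$. For zero-sum $v$, both $\|A^\top v\|$ and $\|M^\top v\|$ are at most $Z\|v\|_1$. By (8), $n_1^2\le8Z^2+4(1+\beta)\xi$. Unrolling the recursion gives
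$$
\|v_H\|_1\le2^{1-H}n_1/\sqrt\lambda+4(1+\beta)\xi/\lambda .
$$

Finally, apply (5) to $y_{H+1}$ and $y^*$. With $p=y_{H+1}-y^*$,
$$
\lambda\|p\|_1^2\le-\|A^\top p\|^2-p^\top Wv_H+(1+\beta)\xi\|p\|_1 .
$$
So $\|p\|_1\le\big(2Z^2\|v_H\|_1+(1+\beta)\xi\big)/\lambda\le X^{O(1)}(2^{-H}+\xi)$. This is at most $\nu$ when $C_3$ and $C_4$ are large. ∎

Lemma A.6 verifies the hypothesis of Lemma A.4. There are at most $10N$ passes, each using $O(H)$ calls. Given a $(\gamma,R)$-sketch, one step therefore costs
$$
O\big((1+\gamma\sqrt\Lambda+(R\Lambda)^{2/3})L\big)=O\big((1+\gamma+R^{2/3})L^{5/3}\big) \tag{9}
$$
calls.

The full method starts at $x=0$. It repeats Algorithm 1 and the update $x\leftarrow x+\bar u$ until stationarity is certified. Each update lowers $\Phi$ by at least $\delta$, so there are at most $50T+1$ steps.

### A.4 Proof of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Take $S=I_d$, so that $\gamma=0$. For the first bound, let every row of $M^0$ be $\nabla f_1(x)$. Then $R=\Gamma$ is valid, and (9) gives $O(T\Gamma^{2/3}L^{5/3})$ calls.

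For the second bound, compute the full Jacobian with $m$ calls every $B=\lceil m^{3/5}\rceil$ steps, and use the latest one as $M^0$. Steps have length at most $1$, so $R=B$ is valid. The total is $O(m+mT/B+TB^{2/3}L^{5/3})$. Use the better of the two choices. ∎

*Proof of Theorem 4.3.* Let $B=\lceil\min\{T,(\Gamma/\varsigma)^{2/3}\}\rceil$, with $\Gamma/0=\infty$. For a large universal constant $C_5$, set
$$
k=\lceil C_5L(B\Gamma)^{2/3}\rceil,\qquad \gamma=\Gamma^{2/3}B^{-1/3},\qquad R=1+2\varsigma B .
$$
Draw one Gaussian matrix $S$ as in Lemma A.2. At the start and then every $B$ steps, set $x^\circ$ to the current point. Use $k$ finite differences to compute a matrix $M^\circ$ whose rows are within $1/2$ of those of $A(x^\circ)S$. At each iterate $x$, use
$$
M_i^0=M_i^\circ-M_1^\circ+S^\top\nabla f_1(x).
$$

*An ideal run.* Define a second run that uses the same random shifts, but replaces Algorithm 2 by $\tilde y=\operatorname{Round}(y^*)$. This run never uses $S$ or $M$, so it is independent of $S$. Lemma A.4 applies to it. It has at most $51T$ steps and $204TN$ local problems, and it ends at a stationary point.

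*The sketch is valid along the ideal run.* Condition on the ideal run. For each of its iterates $x$, apply Lemma A.2 with $s$ a large multiple of $\sqrt L$ to the following sets:

- the convex hull of the vectors $\pm(\nabla f_i-\nabla f_1)(x)$, whose Gaussian width is at most $\Gamma\sqrt{2\log 2m}$;
- each single vector $(\nabla f_i-\nabla f_1)(x)-(\nabla f_i-\nabla f_1)(x^\circ)$, whose norm is at most $\varsigma B$.

The first set contains $A(x)^\top v$ for every zero-sum $v$ with $\|v\|_1\le1$. For large $C_5$, a union bound shows that, with probability at least $1-q/2$, the distortion on every such hull is at most $\gamma$ and $S^\top$ stretches each of the single vectors by a factor of at most $2$. On this event, $(S,M^0)$ is a $(\gamma,R)$-sketch at every ideal iterate.

*Rounding is stable along the ideal run.* Each shift is independent of the solution $y^*$ to which it is applied. The probability that some $y_i^*+\sigma_i$ lies within $\nu$ of a multiple of $\eta$ is at most $2m\nu/\eta$. For large $C_2$, this happens in no local problem with probability at least $1-q/2$.

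*The two runs coincide.* Assume both events, and suppose the runs agree up to some local problem. The sketch is valid there, so Lemmas A.5 and A.6 show that Algorithm 2 ends with $\|y_{H+1}-y^*\|_1\le\nu$. Hence $\operatorname{Round}(y_{H+1})=\operatorname{Round}(y^*)$. The updates of $\mathcal U,\mathcal V,c,\omega$ and $x$ depend on Algorithm 2 only through $\tilde y$. By induction, the runs agree throughout.

*Cost.* The refreshes use $O(kT/B)=O(T\gamma L)$ calls. The choice of $B$ gives $R^{2/3}=O(1+\gamma)$. By (9), the total is $O(T(1+\gamma)L^{5/3})$, and
$$
T\gamma\le(T\Gamma)^{2/3}+T\Gamma^{4/9}\varsigma^{2/9}.
$$
Stopping the algorithm when it exceeds this budget makes the bound hold on every execution. ∎

## B Proof of the Lower Bound

**Proof sketch.** We construct a function that has no approximate stationary point until its last coordinate is nonzero. We then use a resisting oracle, following the zero-chain method of [9], so that each call reveals at most one coordinate. All stages share one unit of dual mass. The nonconvex term is designed so that only one stage needs this mass at a time. Notation introduced in this appendix is local to it.

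### B.1 The hard instance

Fix integers $K\ge1$ and $n\ge2$. Let $u_{k,j}\in\mathbb R^d$, for $1\le k\le K$ and $0\le j\le n$, be orthonormal vectors to be chosen later. Put $x^k=(\langle u_{k,j},x\rangle)_{j=0}^n$.

Let $e\in\mathbb R^{n+1}$ be the unit vector with $e_0=e_n=1/2$ and all other entries equal to $(2n-2)^{-1/2}$. Define
$$
h_k=x_0^k,\qquad t_k=x_n^k,\qquad s_k=\langle e,x^k\rangle,\qquad r^k=x^k-s_ke .
$$
Thus $h_k=s_k/2+r^k_0$ and $t_k=s_k/2+r^k_n$.

**The linear part.** For $z\in\mathbb R^{n+1}$, let $(\mathsf Dz)_j=z_{j-1}/e_{j-1}-z_j/e_j$ for $1\le j\le n$. Then $\mathsf De=0$ and $\|\mathsf D\|\le2\sqrt{2n}$. Since $|z_j/e_j-z_0/e_0|\le\sqrt n\|\mathsf Dz\|$, we have $\|r^k\|\le\sqrt n\|\mathsf Dx^k\|$.

Let $m_0=4K(n+1)$. Let $V_k\in[-1,1]^{m_0\times n}$ be matrices, also to be chosen later, whose columns are orthogonal and have squared norm at least $m_0/2$. Then
$$
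\Pi(x):=\max_k\sqrt{2n}\,\|V_k\mathsf Dx^k\|_\infty\ \ge\ \max_k\sqrt n\,\|\mathsf Dx^k\|\ \ge\ \max_k\|r^k\|. \tag{10}
$$

**The nonconvex part.** Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=(1-|t-1|)_+$. It equals $0$ on $(-\infty,0]$, $1/2$ at $1$, and $1$ on $[2,\infty)$. Let $\mu(s)=8+240\varphi(1+s/10)$. Then $8\le\mu\le248$, and $\mu'\ge12$ on $[-5,5]$.

With $\theta=10^{-8}$ and the conventions $t_0=2$, $t_{K+1}=0$, set
$$
U(x)=\sum_{k=1}^K\Big[\big(\varphi(t_k)+\varphi(t_{k+1})\big)\mu(s_k)+\theta\,\varphi(2t_{k-1}-2)\,\varphi(h_k+1)\Big].
$$
The $2Km_0$ losses are
$$
f_{k,i,\pm}(x)=\tfrac12\|x\|^2-U(x)\pm\sqrt{2n}\,(V_k\mathsf Dx^k)_i ,
$$
so that $\Phi=\frac12\|x\|^2-U+\Pi$.

Every factor in $U$ is bounded and has a bounded Lipschitz derivative. Each stage enters at most three summands. Hence the losses are $\ell_0$-smooth for a universal $\ell_0\ge1$. Their differences are linear, with gradients of norm at most $8n^{3/2}$. Finally, $\Phi(0)-\inf\Phi\le500K$.

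### B.2 Key lemmas

**Lemma B.1.** Let $\epsilon_0=\theta/10$. If $t_K(\bar x)=0$, then $\|\nabla\Phi_{1/2\ell_0}(\bar x)\|>\epsilon_0$.

*Proof.* Suppose otherwise, and let $x$ be the proximal point of $\bar x$. By (2), $t_K(x)<1$ and some $\zeta\in\partial\Phi(x)$ has $\|\zeta\|\le\epsilon_0$. All quantities below are evaluated at $x$.

Let $U_k^h,U_k^t,U_k^s\ge0$ be the partial derivatives of the formula for $U$ with respect to $h_k,t_k,s_k$. The vector $\pi=\zeta-x+\nabla U(x)$ is a convex combination of the active linear forms in $\Pi$. Its stage components therefore satisfy
$$
\langle\pi^k,e\rangle=0,\qquad \langle\pi^k,x^k\rangle\ge0,\qquad \sum_k\langle\pi^k,x^k\rangle=\Pi(x).
$$
Put $\epsilon_k=\|\zeta^k\|$ and $a_k=U_k^h+\epsilon_k\le2\theta$. Taking inner products of $x^k+\pi^k=(\nabla U)^k+\zeta^k$ with $e$ and with $r^k$ gives
$$
s_k\ge\tfrac12(U_k^h+U_k^t)+U_k^s-\epsilon_k, \tag{11}
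$$
$$
\|r^k\|^2+\langle\pi^k,x^k\rangle\le a_k\|r^k\|+U_k^t\,r^k_n. \tag{12}
$$
If $U_k^tr_n^k\le0$, then (12) gives $\|r^k\|\le a_k$. In every case $r_n^k\ge-a_k$, that is,
$$
t_k\ge s_k/2-a_k. \tag{13}
$$

*Finished stages.* Suppose $t_k\ge1$ or $t_{k+1}\ge1$. By (11), $s_k\ge-1$. If $s_k<5$, then $U_k^s\ge6$, which contradicts (11). So $s_k\ge5$, and (13) gives $t_k\ge2$. Hence $U_k^t=0$ and $\|r^k\|\le2\theta$. It follows that $h_k\ge2$ and $U_k^h=0$.

Consequently there is an index $k_*\le K$ such that

- $t_k\ge2$ and $U_k^h=U_k^t=0$ for $k<k_*$;
- $t_k<1$ for $k\ge k_*$.

In particular $U_k^h=0$ for all $k\ne k_*$, so $\sum_ka_k^2\le4\theta^2$.

*The penalty is small.* For $k\ge k_*$ we have $8(t_k)_+\le U_k^t\le496(t_k)_+$. By (11) and (13), $t_k\ge2(t_k)_+-2a_k$. Thus $(t_k)_+\le2a_k$ and $U_k^t\le992a_k$. The last bound is trivial for $k<k_*$. Summing (12) over $k$ yields
$$
\Pi(x)\le\tfrac14\sum_k(a_k+U_k^t)^2\le10^6\theta^2=\theta/100 .
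$$

*The first unfinished stage.* Let $k=k_*$. By (10), $\|r^k\|\le\theta/100$. By (11) and (13), $-\epsilon_0\le s_k\le6a_k\le12\theta$. Hence $|h_k|\le1/2$. Since $t_{k-1}\ge2$, this gives $U_k^h\ge\theta/2$. Using (11) once more,
$$
t_k\ge\frac{s_k}2-\frac\theta{100}\ge\frac\theta8+2(t_k)_+-\frac\theta{20}-\frac\theta{100}>2(t_k)_+ ,
$$
which is impossible. ∎

**Lemma B.2.** Let $d\ge2K(n+1)$. For every deterministic algorithm, the vectors $u_{k,j}$ and matrices $V_k$ can be chosen so that $t_K=0$ at its first $K(n+1)$ query points.

*Proof.* Number the pairs $(k,j)$ lexicographically by $p=1,\dots,K(n+1)$. For a dual query $y$, write $y^{[k]}=(y_{k,i,+}-y_{k,i,-})_i\in\mathbb R^{m_0}$. After seeing query number $p$, with corresponding pair $(k,j)$, make two choices.

- Choose a unit vector $u_{k,j}$ orthogonal to all earlier directions and to the first $p$ primal queries. This is possible because $2p-1<d$.
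- If $j\ge1$, choose column $j$ of $V_k$ orthogonal to the earlier columns of $V_k$ and to the vectors $y^{[k]}$ of the first $p$ queries. These are at most $m_0/2$ linear equations. Take a vertex of the intersection of their solution space with $[-1,1]^{m_0}$. At least $m_0/2$ of its entries are $\pm1$, as required.

We check that the answer to query $p$ does not depend on later choices. All coordinates of the query point numbered $p$ or higher will be zero. So all $x^k$, and the value of $U$, are determined.

The derivative $U_k^t$ vanishes unless $t_k>0$. The derivative $U_k^s$ vanishes unless $t_k>0$ or $t_{k+1}>0$. The derivative $U_k^h$ vanishes unless $t_{k-1}>0$. Hence $\nabla U$ involves only directions numbered at most $p$.

Next, $(\mathsf Dx^k)_j=0$ whenever $(k,j)$ is numbered above $p$. The loss values therefore involve only columns already chosen. Finally, $(V_k^\top y^{[k]})_j=0$ whenever $(k,j)$ is numbered $p$ or higher. So the linear part of the primal gradient involves only columns and directions already chosen.

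The answers are thus consistent with the final instance. Its last direction $u_{K,n}$ is orthogonal to all $K(n+1)$ primal queries. ∎

### B.3 Proof of Theorem 5.1

Choose
$$
K=\Big\lfloor\frac{\epsilon_0^2\,T}{500\,\ell_0}\Big\rfloor,\qquad n=\big\lfloor(\epsilon_0\Gamma/8)^{2/3}\big\rfloor,\qquad \varrho=\frac{\ell_0\,\epsilon}{\ell\,\epsilon_0}.
$$
For large $C$ we have $K\ge1$, $n\ge2$ and $K(n+1)=\Theta(T\Gamma^{2/3})$. Also $2Km_0\le m$ and $2K(n+1)\le d$. Duplicate one loss to reach exactly $m$ losses. A query to the enlarged instance is simulated by adding up the weights of the copies.

Replace each loss $f_i(x)$ by $(\ell\varrho^2/\ell_0)f_i(x/\varrho)$. The new losses are $\ell$-smooth and have linear differences. Gradients, including that of the Moreau envelope, are multiplied by $\epsilon/\epsilon_0$. Therefore
$$
\|\nabla f_i-\nabla f_j\|\le\frac{8n^{3/2}\epsilon}{\epsilon_0}\le G,\qquad \Phi(0)-\inf\Phi\le\frac{500K\ell_0\epsilon^2}{\ell\epsilon_0^2}\le\Delta_\Phi .
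$$
Treat the output as one more query. By Lemmas B.1 and B.2, an algorithm making fewer than $K(n+1)$ calls neither queries nor returns an $\epsilon$-stationary point. ∎

**Remark B.3 (Lipschitz losses).** If $G\ge C\sqrt{\ell\Delta_\Phi}$, the lower bound also holds for $G$-Lipschitz losses. Before rescaling, replace $\frac12\|x\|^2$ by the Huber function of $\|x\|$ with threshold $1+\sup\|\nabla U\|=O(\sqrt K)$. At and beyond this threshold, every $\zeta\in\partial\Phi(x)$ satisfies $\langle\zeta,x\rangle\ge\|x\|$. The proximal point in Lemma B.1 therefore lies where the function is unchanged. After rescaling, the losses are Lipschitz with constant $G/2+O(\sqrt{\ell\Delta_\Phi})$.
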